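# Phase Diagram and Strategy Ties in Networked Minority Games with Linear Payoffs and Random Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked Minority Game, in which each agent follows the best-scoring strategy held by itself or a neighbor, with linear payoffs and random histories. There are $N\to\infty$ agents with $s$ strategies each, $\alpha N$ histories, and a resource level $N/2+O(\sqrt N)$. For every sequence of networks we prove a formula for the predictability and locate the transition between the efficient and inefficient phases. Links never lower the critical $\alpha$ and cannot raise it above $s/2$. The long-run ranking of strategies is described by the ground states of a random-field ferromagnet on the network. In the inefficient phase this produces an effect that the degrees do not determine. On periodic lattices of dimension $d\ge3$ (with side a power of two), if $\alpha$ or the range of the links is large, most agents follow strategies with asymptotically equal score rates. On random networks of large mean degree, most of these rates are exactly equal. On planar networks of bounded degree, and on lattices of dimension $d\le 2$ and any fixed range, no positive fraction of the agents is tied in this way.

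## I. Introduction

Arthur's bar problem [1] and the Minority Game (MG) [2] describe agents who compete for a limited resource by ranking a few fixed strategies according to past performance. The main control parameter is the ratio $\alpha$ of the number of possible histories to the number of agents [3]. For small $\alpha$ the game is informationally efficient, meaning that the history does not predict the mean attendance. For large $\alpha$ it is inefficient. Most analytic work uses linear payoffs and random histories [4]. For that version, replica and generating-functional calculations place the transition at $\alpha_c=0.3374\ldots$ when each agent has two strategies [5,6]. They have also been extended to other resource levels [7].

Gourley *et al.* [8] asked what changes when agents may use their neighbors' strategies. Their simulations showed that a well-connected population is fairer but less successful. Lo, Chan, Hui and Johnson [9] gave a theory for short memory by following the pattern of strategy rankings, with particular attention to ties. In their theory an agent's success depends on the network only through its degree. They also estimated the connectivity at which a Binary-Agent-Resource (B-A-R) game becomes anti-persistent. Other network games use a different imitation rule [10] or local payoffs [11]. To our knowledge, the phase diagram of the strategy-sharing rule of Refs. [8,9] has not been obtained at finite $\alpha$, even heuristically.

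Here we determine it for all networks, **for linear payoffs and random histories**. The predictability and the statistics of the long-run scores are given by a convex problem with independent Gaussian fields on the network. The transition occurs where the mean number of ties in that problem equals the number of histories. We then show that ties can be macroscopic in the inefficient phase, and that the lower critical dimension for this is two. For example, the triangular and cubic lattices both have degree six. At large $\alpha$ most agents on the cubic lattice follow asymptotically tied strategies, while no positive fraction does on the triangular lattice.

The proofs draw on several known ideas. The long-time limit uses Blackwell's approachability argument [12]. The large-$N$ limit uses Gordon's inequality [13], a theorem of Oymak and Tropp [14], and methods from high-dimensional regression [15]. The relation between projections and ground states comes from submodular optimization [16]. The role of dimension is that predicted for magnets by Imry and Ma [17], and our two-dimensional proof adapts Ref. [18].

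In three dimensions we use the coarse graining of Ref. [19]. For the Ising model, completing that argument required renormalization [20] or a flip of spins and fields together [21]. Our model has no such symmetry. The new step is to apply the coarse graining to the numbers of followers of the strategies, in place of the random field.

Section II defines the game. Section III treats long times and introduces the Gaussian problem, which Sec. IV shows to be asymptotically exact. Section V applies the result to the critical connectivity and to random networks. Section VI proves the dependence on dimension, and Sec. VII discusses the limits of the results.

## II. The networked Minority Game

The $N$ agents occupy the nodes of an undirected network $G$. Agent $i$ has degree $k_i$ and owns $s\ge2$ strategies, so there are $n=sN$ in all. There are $P$ histories; usually $P=2^m$, but any integer is allowed. Strategy $j$ prescribes the action $a_j^\mu=\pm1$ for history $\mu$. These actions are independent fair signs, drawn once. The *menu* $E_i$ consists of the strategies owned by $i$ and its neighbors.

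At time $t$ each agent selects a strategy of highest score $U_j(t)$ in its menu, breaking ties by any rule. A history $\mu(t)$ is then drawn uniformly and independently. If $w_j(t)$ agents follow strategy $j$, the excess attendance and the new scores are
$$A(t)=\sum_jw_j(t)a_j^{\mu(t)}-(2L-N),\qquad U_j(t+1)=U_j(t)-a_j^{\mu(t)}A(t).\tag{1}$$
The initial scores are arbitrary. The resource level $L=N/2$ gives the MG, and other values give a B-A-R game. We write $2L-N=h\sqrt N$.

Let $\langle A|\mu\rangle$ be the time average of $A$ over the occurrences of $\mu$. The predictability, the score rates and the volatility are
$$H=\frac1P\sum_\mu\langle A|\mu\rangle^2,\qquad u_j=\lim_{t\to\infty}\frac{U_j(t)}t,\qquad \sigma^2=\liminf_{T\to\infty}\frac1T\sum_{t<T}A(t)^2 .$$
Agent $i$ eventually follows only strategies of rate $r_i=\max_{j\in E_i}u_j$. We measure ties by
$$\Theta(\delta)=\max_{\xi\in\mathbb R}\frac1N\#\{i:|r_i-\xi|\le\delta\}.$$

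We let $N\to\infty$ along an arbitrary sequence of networks, with $s$ fixed, $P/N\to\alpha\in(0,\infty)$, and $h$ tending to a finite limit. "With high probability" (whp) means with probability tending to one, and random $o(\cdot)$ terms are meant in probability. The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. The letters $C,c$ denote positive constants independent of $N$.

## III. Ranking the strategies in the long run

### A. Long times at fixed $N$

Let $B\subset\mathbb R^n$ be the set of load vectors obtained when each agent spreads a unit weight over its menu. It is a polytope, and
$$\Phi(x):=\max_{w\in B}w\cdot x=\sum_i\max_{j\in E_i}x_j .$$
If $w\cdot x=\Phi(x)$, then every agent puts weight only on maximizers of $x$ in its menu. Every $w\in B$ has total weight $N$, and the point of $B$ nearest to the origin is $w^\circ=(1/s,\dots,1/s)$.

Let $M$ be the $n\times P$ matrix $(a_j^\mu/\sqrt P)$. Put $y_0=h\sqrt{N/P}\,(1,\dots,1)$ and $y(w)=y_0-M^{\mathsf T}w$, so that $A(t)=-\sqrt P\,y_{\mu(t)}(w(t))$. Let $w^*$ minimize $|y(w)|$ over $B$. The vector $y^*=y(w^*)$ is unique.

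**Lemma 1.** *For every network and every choice of strategies, almost surely*
$$H=|y^*|^2,\qquad u=My^*,\qquad \Phi(u)=w^*\cdot u .\tag{2}$$
*Moreover, $\sigma^2$ is the lower limit of the time averages of $|y(w(t))|^2$.*

*Proof.* Minimality gives $y^*\cdot(y(w)-y^*)\ge0$ for $w\in B$, which says that $\Phi(My^*)=w^*\cdot My^*$.

Start from $X(0)=0$, and at time $t$ add $Py_{\mu(t)}(w(t))$ to coordinate $\mu(t)$ of $X$. Then $U(t)=U(0)+MX(t)$, and the conditional mean increment of $X$ is $y(w(t))$. Since $w(t)$ maximizes $w\cdot U(t)$,
$$X(t)\cdot(y(w(t))-y^*)\le U(0)\cdot(w(t)-w^*).$$
Thus for $Y(t)=X(t)-ty^*$, the product $Y(t)\cdot(y(w(t))-y^*)$ is bounded above uniformly in $t$. The increments of $Y$ are bounded, so $\mathbb E|Y(t)|^2=O(t)$. The Borel–Cantelli lemma along the squares gives $X(t)/t\to y^*$, which proves Eq. (2). The last claim is the martingale law of large numbers, since $A(t)^2$ has conditional mean $|y(w(t))|^2$. ∎

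### B. A random-field problem

Let $g\in\mathbb R^n$ be standard Gaussian. For $\lambda>0$, let $\hat w$ be the point of $B$ nearest to $\lambda g$, and put $v=\lambda g-\hat w$. Both vectors are $\lambda$-Lipschitz functions of $g$. The defining inequality of a projection gives
$$\Phi(v)=\hat w\cdot v,\qquad v=\arg\min_x\Big\{\tfrac12|x-\lambda g|^2+\Phi(x)\Big\}.\tag{3}$$

Let $f(S)$ count the menus that meet a set $S$ of strategies. The load $\hat w(S)$ is at most $f(S)$, with equality for $S=\{j:v_j>\xi\}$. This level set therefore minimizes $f(S)-\sum_{j\in S}(\lambda g_j-\xi)$. It is a ground state of a ferromagnet with many-body couplings in a random field.

Put $\tau(w)=(|w|^2+h^2N)^{1/2}$, and fix a solution $\lambda$ of
$$\lambda^2P=\mathbb E\,\tau(\hat w)^2.\tag{4}$$
One exists because the right side is continuous, bounded, and at least $N/s$. Define
$$\nu=n-\mathbb E\,\#\{\text{distinct values of }v\},\qquad \rho=1-\frac{\nu}{P},\qquad\tau_0=\lambda\sqrt P.\tag{5}$$
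Thus $\nu$ is the mean number of ties. Below, a random $O(1)$ term has bounded mean absolute value and does not depend on $w$.

**Lemma 2.** *For large $N$ the following hold.*

*(a) $\lambda$ lies between positive constants depending only on $\alpha,s,h$. If $P>n$, then $\lambda^2\le(1/s+h^2)N/(P-n)$.*

*(b) $\tau(\hat w)=\tau_0+O(1)$ and $g\cdot\hat w/\sqrt P=(1-\rho)\tau_0+O(1)$.*

*(c) There is $Q=Q(\alpha,s,h)>2(1/s+h^2)^{1/2}+1$ such that, for $w\in B$,*
$$\tau(w)-g\cdot w/\sqrt P\ge\rho\tau_0-O(1)\quad\text{if }\tau(w)\le Q\sqrt N,\tag{6}$$
$$g\cdot w/\tau(w)\le\sqrt P/4+O(1)\quad\text{if }\tau(w)\ge Q\sqrt N.\tag{7}$$

*(d) $\max_j\hat w_j\le2\lambda\max_j|g_j|+1$.*

*Proof.* (a) We have $\tau(\hat w)^2=(1/s+h^2)N+|\hat w-w^\circ|^2$ and $|\hat w-w^\circ|\le\lambda|g|$. These give the lower bound and the bound for $P>n$. In general, choose $\theta=\theta(\alpha,s)>0$ with $\mathbb E|(g-\theta)_+|^2\le P/100$. For $w\in B$,
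$$g\cdot w\le\theta N+|(g-\theta)_+|\,|w|.\tag{8}$$
The inequality $v\cdot(\hat w-w^\circ)\ge0$ reads $|\hat w|^2\le N/s+\lambda g\cdot(\hat w-w^\circ)$. Taking expectations gives $0.9\lambda^2P\le(1/s+h^2)N+\lambda\theta N$, so $\lambda$ is bounded.

(b) The Gaussian Poincaré inequality gives $\operatorname{Var}\tau(\hat w)\le\lambda^2$ and $\operatorname{Var}(g\cdot\hat w)\le CN$. To find the second mean, consider the set of $g$ on which the ranking of $v$, including ties, is fixed. By Eq. (3), the load on each tie class is constant there. The value of $v$ on a class is therefore the class average of $\lambda g$ minus a constant. Hence, almost everywhere, $\operatorname{div}v$ is $\lambda$ times the number of classes. Gaussian integration by parts gives $\mathbb E\,g\cdot\hat w=\lambda\nu$.

(c) Equation (7) follows from Eq. (8) if $Q\ge10\theta/\sqrt\alpha$. For Eq. (6), use the convexity of $\tau$, the identity $g/\sqrt P=(\hat w+v)/\tau_0$, and $v\cdot(w-\hat w)\le0$. They give
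$$\tau(w)-\frac{g\cdot w}{\sqrt P}\ge\tau(\hat w)-\frac{g\cdot\hat w}{\sqrt P}+\hat w\cdot(w-\hat w)\Big(\frac1{\tau(\hat w)}-\frac1{\tau_0}\Big).$$
By (b), the right side is at least $\rho\tau_0-O(1)$.

(d) An agent loads the lowest class of $v$ only if its whole menu, including its own $s$ strategies, lies in that class. The average load there is thus at most $1/s$. Hence $\min v\ge\lambda\min g-1/s$. ∎

## IV. Predictability and score rates for large populations

Define the critical ratio of the network by
$$\alpha_c(G,h)=\frac1N\Big(\mathbb E\max_{w\in B}\frac{g\cdot w}{\sqrt{|w|^2+h^2N}}\Big)^2 .\tag{9}$$

**Theorem 1.** *For the game (1) on any sequence of networks:*

*(a) $H=(1-\nu/P)_+^2\,\lambda^2P+o(N)$.*

*(b) $\Psi(u)=\mathbb E\Psi(\rho_+v)+o(N)$ for any deterministic functions $\Psi$ on $\mathbb R^n$ with $|\Psi(x)-\Psi(x')|\le C\|x-x'\|_1$.*

*(c) If $\alpha>\limsup\alpha_c(G,h)$, then $\rho\ge c$ for large $N$ and $H\ge cN$ whp. If $\alpha\le\liminf\alpha_c(G,h)$, then $H=o(N)$.*

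We call the two cases in (c) inefficient and efficient. For $s=2$ without links, a tie is an agent that keeps using both strategies, and $\nu=P$ is the known counting condition for the transition [22].

### A. Lower bound on $H$

We use the following case of Theorem II of Ref. [14]. Let $\Pi$ be a $P\times(n+1)$ matrix of independent fair signs, with $P/n$ bounded above and below. Let $T$ be a nonempty closed subset of the unit ball. Put $\mathcal E=\mathbb E\min_{x\in T}(\sqrt P|x|+\tilde g\cdot x)$, with $\tilde g$ standard Gaussian. If $\mathcal E\ge c\sqrt P$, then $\min_{x\in T}|\Pi x|\ge(1-o(1))\mathcal E$ whp.

Take row $\mu$ of $\Pi$ to be $(a^\mu,-1)$ times an independent fair sign. Then $|\Pi(w,h\sqrt N)|=\sqrt P\,|y(w)|$.

First let $T$ consist of the vectors $(w,h\sqrt N)/\tau(w)$ with $w\in B$ and $\tau(w)\ge Q\sqrt N$. Equation (7) gives $\mathcal E\ge\frac34\sqrt P-O(1)$. So whp
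$$|y(w)|\ge\tau(w)/2\quad\text{for all }w\in B\text{ with }\tau(w)\ge Q\sqrt N.\tag{10}$$
The law of large numbers gives $|y(w^\circ)|^2=(1/s+h^2)N+o(N)$. Hence whp
$$\tau(w^*)<Q\sqrt N.\tag{11}$$

Next let $T$ consist of the vectors $(w,h\sqrt N)/(Q\sqrt N)$ with $w\in B$ and $\tau(w)\le Q\sqrt N$. Along any subsequence with $\rho\ge c$, Eqs. (6) and (11) give
$$H\ge\rho_+^2\tau_0^2-o(N).\tag{12}$$
This is trivial when $\rho_+\to0$, so it always holds.

### B. Upper bound and score rates

Put $K=\ln N$. We first show that $\|y^*\|_\infty\le K$ whp. Let $w^{(\mu)}$ minimize $\sum_{\mu'\ne\mu}y_{\mu'}(w)^2$ over $B\cap\{\tau\le Q\sqrt N\}$, chosen independently of $a^\mu$. On the event (11), comparison of the two minimizations gives $|y^*_\mu|\le|y_\mu(w^{(\mu)})|$. Hoeffding's inequality and a union bound prove the claim. It follows that $\|u\|_\infty\le K\sqrt P\le N$.

For a nonempty deterministic compact set $\mathcal X\subset[-K,K]^P\times[-N,N]^n$, put
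$$Z=\min_{(y,x)\in\mathcal X}\ \max_{\|w\|_\infty\le K}\Big\{w\cdot(My-x)+\Phi(x)+\tfrac12|y|^2-y_0\cdot y\Big\}.$$
By Eq. (2),
$$(y^*,u)\in\mathcal X\quad\Longrightarrow\quad Z\le-H/2.\tag{13}$$

*Passing to Gaussian entries.* Replace $\mathcal X$ by a net of $e^{O(N\ln N)}$ points, at cost $O(1)$, and the cube of $w$ by its vertices. Replace the maximum and minimum by logarithms of exponential sums at inverse temperature $\beta$. This changes $Z$ by $O(N\ln N/\beta)$.

Since $|w_jy_\mu|\le K^2$, the third derivative of the smoothed function in any one entry of $M$ is $O(\beta^2K^6)$. Replace the entries one at a time by Gaussians of variance $1/P$. By Taylor's theorem the mean changes by $O(nP\cdot\beta^2K^6P^{-3/2})$. Both errors are $o(N)$ for $\beta=N^{1/6}$.

Also, $Z$ is $K^2$-Lipschitz in each entry, so the Efron–Stein inequality gives $\operatorname{Var}Z=O(NK^4)$ in both ensembles. A deterministic lower bound that holds whp for Gaussian $M$ therefore holds, up to $o(N)$, for the true $M$.

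*Comparison.* Let $Z'$ be obtained from $Z$ by replacing $w\cdot My$ with $(|y|\,g\cdot w+|w|\,g'\cdot y)/\sqrt P$, where $g'\in\mathbb R^P$ is an independent standard Gaussian. For Gaussian $M$, Gordon's min–max inequality [13] states that $\Pr(Z<z)\le2\Pr(Z'\le z)$ for all $z$. It remains to bound $Z'$ from below.

Fix $\varepsilon\in[0,1]$. Given $(y,x)$, put $\zeta=|y|/\tau_0$ and choose
$$w=\hat w+e,\qquad e_j=\varepsilon\operatorname{sign}(\rho_+v_j-x_j).$$
This choice is allowed whp by Lemma 2(d). The vector $|w|g'/\sqrt P-y_0$ has norm $\tau(w)(1+O(N^{-1/2}))$ in probability, uniformly in $w$. Moreover, $\tau\le(\tau^2+\tau_0^2)/(2\tau_0)$ and Lemma 2(b) give
$$\tau(w)-g\cdot w/\sqrt P\le\rho\tau_0+(\tfrac12|e|^2-v\cdot e)/\tau_0+O(1).$$
Since $\Phi(x)\ge\hat w\cdot x$, the objective of $Z'$ is, uniformly on $\mathcal X$, at least
$$\tau_0^2(\tfrac12\zeta^2-\rho\zeta)+e\cdot(\zeta v-x)-\tfrac12\zeta|e|^2-o(N).$$

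The first term is at least $\frac12\tau_0^2[(\zeta-\rho_+)^2-\rho_+^2]$. Replacing $\zeta$ by $\rho_+$ in the next two terms costs at most $C\varepsilon N|\zeta-\rho_+|$, because $\|v\|_1\le CN$ whp. Minimizing over $\zeta$ gives
$$Z'\ge-\tfrac12\rho_+^2\tau_0^2+\varepsilon\min_{\mathcal X}\|x-\rho_+v\|_1-C\varepsilon^2N-o(N).\tag{14}$$

Take $\mathcal X$ to be the whole box and $\varepsilon=0$. Equation (13) gives $H\le\rho_+^2\tau_0^2+o(N)$, which with Eq. (12) proves (a).

For (b), restrict $\mathcal X$ to $|\Psi(x)-\mathbb E\Psi(\rho_+v)|\ge\delta N$. The variable $\Psi(\rho_+v)$ has variance $O(N)$, so the minimum in Eq. (14) is at least $c\delta N$ whp. For small $\varepsilon$, Eqs. (12) and (14) give $Z>-H/2$ whp. Hence $(y^*,u)\notin\mathcal X$, which proves (b).

### C. The critical point

Inserting $\hat w$ in Eq. (9) and using Lemma 2(b) gives $\rho\ge1-\sqrt{\alpha_c/\alpha}-o(1)$. Conversely, suppose $\rho\ge c$ along a subsequence. Divide Eq. (6) by $\tau(w)$ and combine it with Eq. (7). The maximum in Eq. (9) is then at most $(1-c')\sqrt P+O(1)$ for some $c'>0$, so $\liminf\alpha_c<\alpha$. With (a), this proves (c). ∎

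## V. Application: Critical connectivity and random networks

Let $\Gamma_G$ be the average over agents of the expected maximum of $s(k_i+1)$ independent standard Gaussians. Put $\Delta=N^{-1}\sum_i(k_i+1)^2$. In a *random network*, each link is present independently with probability $p$.

**Theorem 2.** *(a) Adding links never decreases $\alpha_c(G,h)$, and $\alpha_c(G,h)\le s/2$.*

*(b) For every network,*
$$\frac{\Gamma_G}{\sqrt{h^2+\Delta}}-o(1)\le\sqrt{\alpha_c(G,h)}\le\frac{\Gamma_G}{\sqrt{h^2+1/s}}+o(1).$$

*(c) For random networks and $h=0$, $\alpha_c$ tends in probability to $s/2$ if $Np\to\infty$, and to its value without links if $Np\to0$.*

*Proof.* (a) A new link enlarges $B$. Also $g\cdot w/\tau(w)\le|g_+|$ and $\mathbb E|g_+|^2=n/2$.

(b) The strategies owned by $i$ carry a total load of at most $k_i+1$, so $N/s\le|w|^2\le N\Delta$ on $B$. Now use $\mathbb E\Phi(g)=N\Gamma_G$. The negative part of $\Phi(g)$ has mean $O(\sqrt N)$, since $\Phi(g)\ge g\cdot w^\circ$.

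(c) Suppose $Np\to0$. The set $S$ of strategies owned by non-isolated agents has size $o(N)$. Resetting $w\in B$ to $1/s$ on $S$ gives a load vector of the unconnected game. It does not increase $|w|$, and it changes $g\cdot w$ by at most $2|g_S||w|$. The mean in Eq. (9) thus changes by $o(\sqrt N)$.

Suppose $Np\to\infty$. Put $w^\sharp_j=\sqrt{2\pi}(g_j)_+/s$, which has mean $1/s$. Let each agent give weight $(1-\varepsilon)w_j^\sharp/(Np)$ to every $j$ in its menu, unless these weights sum to more than one. It spreads all unused weight evenly over its own strategies. The sums tend to $1-\varepsilon$ in probability, and $(k_i+1)/(Np)\to1$ in every moment. The resulting $w\in B$ therefore satisfies $\mathbb E|w-w^\sharp|^2\le(C\varepsilon^2+o(1))N$. Since $g\cdot w^\sharp/|w^\sharp|=|g_+|$ and $\varepsilon$ is arbitrary, the bound in (a) is attained. ∎

For $s=2$, $h=0$ and no links, Eq. (9) tends to $\max(\mathbb E\,zq(z))^2/(1+\mathbb E\,q(z)^2)$, where $z$ is standard Gaussian and $|q|\le1$. This is the value $0.3374\ldots$ of Ref. [5]. Thus, for $0.3374\ldots<\alpha<1$, the critical connectivity is of order $1/N$. For $\alpha>1$ no network makes the game efficient. The ceiling $s/2$ agrees with Wendel's threshold for random points to surround the origin [23].

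Lo *et al.* estimated the critical connectivity from the attendance when every history has occurred an odd number of times. With their degree-resolved formula and large $m$, that condition reads $\Gamma_G=h\sqrt\alpha$. Part (b) shows that, for the game (1), it is the asymptote of the true phase boundary when $h^2\gg\Delta$.

**Theorem 3.** *For each $\delta>0$ there is $z=z(\alpha,s,h,\delta)$ such that, for the game (1) on a random network with $Np\ge z$, the following hold whp.*

*(a) $\Theta(0)\ge1-\delta$.*

*(b) If $2L$ is an integer and the initial scores have distinct fractional parts, then $\sigma^2\ge N/\delta$.*

*Proof.* Fix a small $\eta>0$ and take $z=2/\eta^2$. The probability that some two disjoint sets of at least $\eta N$ agents have no link between them is at most $4^Ne^{-p\eta^2N^2}\to0$. So whp every set of $\lceil s\eta N\rceil$ strategies meets all but $\eta N$ menus.

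Let $\xi$ be the $\lceil s\eta N\rceil$-th largest coordinate of $u$. At most $\eta N$ agents have $r_i<\xi$. By Eq. (2), the number with $r_i>\xi$ is the load of $w^*$ on $\{j:u_j>\xi\}$. By Eq. (11) and the Cauchy–Schwarz inequality, this is at most $Q\sqrt{s\eta}\,N$. This proves (a).

In (b), no two scores are ever equal. At every time the top $\lceil s\eta N\rceil$ strategies have at least $(1-\eta)N$ followers, so $|w(t)|^2\ge N/(2s\eta)$. For small $\eta$, Eq. (10) and Lemma 1 give $\sigma^2\ge N/(8s\eta)\ge N/\delta$. ∎

## VI. Strategy ties and the dimension of the network

### A. One and two dimensions

Call a sequence of networks *at most two-dimensional* if $\Delta$ is bounded and there is $C_0$ with the following property. For each $\kappa$ and all large $N$, deleting at most $C_0N/\sqrt\kappa$ links leaves components of at most $\kappa$ agents. Planar networks of bounded degree qualify by the separator theorem [24]. So do one- and two-dimensional periodic lattices with links of any fixed range, by cutting them into boxes.

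**Theorem 4.** *Consider the game (1) on networks that are at most two-dimensional, with $\alpha>\limsup\alpha_c(G,h)$. For every $\varepsilon>0$ there is $\delta>0$ such that $\Theta(\delta)\le\varepsilon$ whp.*

*Proof. Boundary conditions.* Let $V$ be a set of agents and $[V]$ the set of their strategies. Let $b(V)$ count the *boundary menus*, those that meet both $[V]$ and its complement. It is at most twice the number of links leaving $V$. By Eq. (3), the restriction of $v$ to $[V]$ minimizes
$$J_\omega(x)=\tfrac12|x-\lambda g_{[V]}|^2+\sum_{E_i\subset[V]}\max_{E_i}x+\sum_{E_i\ \rm boundary}\max\Big(\max_{E_i\cap[V]}x,\ \omega_i\Big),$$
where $\omega_i$ is the maximum of $v$ on $E_i\setminus[V]$. We allow any $\omega_i\in[-\infty,\infty]$, with $+\infty$ meaning that the term is omitted.

If $\omega\le\omega'$, then $J_\omega-J_{\omega'}$ is nondecreasing in $x$. Each term of $J_{\omega'}$ is submodular, so
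$$J_\omega(x\wedge x')+J_{\omega'}(x\vee x')\le J_\omega(x)+J_{\omega'}(x').$$
The unique minimizer is therefore nondecreasing in $\omega$. Let $v^\pm$ be the minimizers for $\omega\equiv\pm\infty$. They depend only on $g_{[V]}$, and $v^-\le v\le v^+$. Adding a constant to $\lambda g_{[V]}$ adds the same constant to $v^\pm$. Differentiating $J_{\pm\infty}$ along constant vectors gives
$$\sum_{j\in[V]}(v_j^+-v_j^-)=b(V).\tag{15}$$

Fix $\xi$. Call $j$ *undecided in $V$* if $[v_j^-,v_j^+]$ meets $[\xi-\delta,\xi+\delta]$. These intervals shrink as $V$ grows, by the same comparison. Let $F_V$ be the undecided fraction of $[V]$.

Write $g_{[V]}=g^\perp+z(s|V|)^{-1/2}(1,\dots,1)$, where $z$ is a standard Gaussian independent of $g^\perp$. For each $g^\perp$, Eq. (15) gives
$$\int_{\mathbb R}F_V\,dz=\frac1\lambda\Big(\frac{b(V)}{\sqrt{s|V|}}+2\delta\sqrt{s|V|}\Big).\tag{16}$$

*Iteration over scales.* Take scales $\kappa_1,\dots,\kappa_{l_*}$ with $\kappa_{l+1}\ge4\kappa_l$, and $\delta\le(s\kappa_{l_*})^{-1/2}$. The level-$l$ parts are the components left after deleting the links for all of $\kappa_l,\dots,\kappa_{l_*}$. These partitions are nested, and at level $l$ we have $\sum_Vb(V)\le8C_0N/\sqrt{\kappa_l}$.

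Call a level-$l$ part *regular* if $b(V)\le8C_0|V|/(\varepsilon\sqrt{\kappa_l})$. The other parts contain at most $\varepsilon N$ agents. For a regular part, the integral (16) is at most a constant $C_\varepsilon$ independent of the scales. Thus $F_V\le\varepsilon$ on a subset of $[0,1+C_\varepsilon/\varepsilon]$ of length at least one. Hence $\Pr(F_V\le\varepsilon)\ge p_0$, where $p_0\in(0,1)$ is also independent of the scales.

Let $V$ be a regular part at level $l+1$. Let $\bar F_V\ge F_V$ be the fraction of its strategies undecided in their level-$l$ parts. Those parts are independent, so $\operatorname{Var}\bar F_V\le\kappa_l/|V|$. Splitting on the event $F_V\le\varepsilon$ gives
$$\mathbb EF_V\le(1-p_0)\mathbb E\bar F_V+p_0\varepsilon+\sqrt{\kappa_l/|V|}.$$
(If $\mathbb E\bar F_V<\varepsilon$, this follows directly from $F_V\le\bar F_V$.)

If $b(V)\ge1$, regularity forces $|V|\ge\varepsilon\sqrt{\kappa_{l+1}}/(8C_0)$. Choose $\kappa_{l+1}$ so large that the last term is then at most $p_0\varepsilon$. If $b(V)=0$, Eq. (16) gives $\mathbb EF_V\le p_0\varepsilon$ once $\delta$ is small enough.

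Let $f_l$ be the expected undecided fraction of all strategies at level $l$. Using $F_V\le\bar F_V$ on the irregular parts, we obtain
$$f_{l+1}\le(1-p_0)f_l+3p_0\varepsilon .$$
Choose $l_*$, then the scales, then $\delta$, so that $f_{l_*}\le4\varepsilon$. For large $N$ and every $\xi$ it follows that $\mathbb E\#\{j:|v_j-\xi|\le\delta\}\le4\varepsilon n$.

*Return to the game.* Theorem 1 gives $\rho\ge c$ and $\|u\|_1\le CN$ whp. So all but $\varepsilon n$ of the $u_j$ lie in a fixed bounded interval. Cover that interval by finitely many overlapping short intervals, and apply Theorem 1(b) to a Lipschitz bump on each. We obtain $\delta'>0$ such that whp every interval of length $2\delta'$ contains at most $5\varepsilon n$ of the $u_j$. By the Cauchy–Schwarz inequality, those strategies meet at most $s\sqrt{5\varepsilon\Delta}\,N$ menus. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

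### B. Three or more dimensions

The *lattice of range $R$* has its agents on $(\mathbb Z/\ell\mathbb Z)^d$, with links between agents at lattice distance at most $R$. We fix $R\ge1$ and let $\ell\to\infty$ through powers of two.

**Theorem 5.** *Let $d\ge3$. There are $C,c>0$, depending only on $d$ and $s$, such that for the game (1) on the lattice of range $R$ and every $\delta>0$, whp*
$$\Theta(\delta)\ge1-C\exp(-cR^d/\lambda^2).$$

By Lemma 2(a), this bound tends to one as $R\to\infty$ for any fixed $\alpha$, and as $\alpha\to\infty$ for any fixed $R$. By Theorem 2(a), the game is inefficient whenever $\alpha>s/2$.

Let $q$ be the largest power of two with $(d+1)q-d\le R$. Divide the lattice into blocks of side $q$. They form a torus $\mathbb T$ of side $\ell'=\ell/q$. Agents in the same block or in face-adjacent blocks are linked. Linked agents lie in blocks at sup-distance at most $d_0=2(d+1)$.

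For $x\in\mathbb T$, write the load of $\hat w$ on the strategies of block $x$ as $q^d(1+\phi_x)$. Put $\phi(D)=\sum_{x\in D}\phi_x$. The total load is $N$, so $\phi(\mathbb T)=0$. Translation invariance then gives $\mathbb E\phi_x=0$. Since $\hat w$ is $\lambda$-Lipschitz, Gaussian concentration gives
$$\Pr\big(|\phi(D)-\phi(D')|>z\big)\le2\exp\Big(-\frac{z^2}{2\eta^2|D\oplus D'|}\Big),\qquad\eta^2=\frac{s\lambda^2}{q^d},\tag{17}$$
where $\oplus$ denotes symmetric difference.

Let $\partial D$ be the edge boundary of $D$ in $\mathbb T$. Call $D$ *heavy* if $|\phi(D)|\ge|\partial D|/(2d)>0$. Call it *rooted at $x$* if some connected set of at most $C_1|\partial D|$ sites contains $x$ and all endpoints of $\partial D$. Here $C_1=C_1(d)$ is a sufficiently large constant. The next lemma is the coarse graining of Ref. [19], applied to $\phi$.

**Lemma 3.** *If $\eta\le\eta_0(d)$, the probability that some heavy set rooted at a given $x$ has $|\partial D|=b$ is at most $C\exp(-cb^{1/3}/\eta^2)$.*

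*Proof.* Let $D_k$ be the union of the dyadic cubes of side $2^k$ that are at least half filled by $D$. Call two adjacent cubes a *split pair* if exactly one lies in $D_k$.

The set $D$ fills between $1/4$ and $3/4$ of a split pair. By the isoperimetric inequality in a box, the pair contains at least $c2^{k(d-1)}$ edges of $\partial D$. There are thus at most $b_k=\lfloor Cb2^{-k(d-1)}\rfloor$ split pairs. The sets $D_k$ and $D_{k+1}$ agree on every cube of side $2^{k+1}$ that contains no split pair. Hence $|D_k\oplus D_{k+1}|\le C2^kb$.

Let $k_*$ be the first $k$ with $b_k=0$ or $2^k=\ell'$. Then $D_{k_*}$ is empty or all of $\mathbb T$, so $\phi(D_{k_*})=0$.

The split pairs determine $D_k$ up to complement. A walk from $x$ of length at most $2C_1b$ meets all of them. They can therefore be encoded by $b_k$ displacements of total length at most $2C_1b$, each with a direction or a blank. For $k<k_*$, the number of possible pairs $(D_k,D_{k+1})$ is consequently at most
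$$\exp\big(C(k+1)b\,2^{-k(d-1)}\big).\tag{18}$$

If $D$ is heavy, then $|\phi(D_k)-\phi(D_{k+1})|>b/[4d(k+1)^2]$ for some $k<k_*$. By Eq. (17), for a given pair this has probability at most
$$2\exp\big(-cb\,2^{-k}(k+1)^{-4}\eta^{-2}\big).$$
For $d\ge3$ and small $\eta$, this exponent is at least twice as large in magnitude as that in Eq. (18). Finally $2^k\le C\sqrt b$ for $k<k_*$, and summing over $k$ proves the lemma. ∎

*Proof of Theorem 5.* We may assume $\eta\le\eta_0$, since otherwise the bound is trivial for large $C$. Call a block *exceptional* if some heavy set is rooted there. By Lemma 3, this has probability at most $Ce^{-c/\eta^2}$. Let $\bar v_x$ be the maximum of $v$ over the strategies of block $x$. We show that whp $\bar v_x$ is the same on all other blocks.

*Contours.* Fix any level $\xi$ and put $S=\{x:\bar v_x>\xi\}$. A *contour* $W$ is a connected component of the set of sites within sup-distance $d_0$ of an endpoint of $\partial S$. Let $\gamma_W$ be the edges of $\partial S$ in $W$, so that $|W|\le C|\gamma_W|$. We claim:

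> If $\partial D$ is the union of $\gamma_W$ over a nonempty family of contours, and $D$ agrees with $S$ on those contours, then $D$ is heavy.

Suppose two linked agents lie in blocks $x\in D$ and $x'\notin D$. A shortest path between these blocks crosses $\partial D$, so both lie in a contour of the family. Thus $x\in S$ and $x'\notin S$. An agent in $x$ sees a value above $\xi$ in its own block, so by Eq. (3) it puts no weight on $x'$. Hence no weight leaves $D$.

If $x'\notin D$ is adjacent to $D$, its agents see a whole block of $S$. They put all their weight on blocks of $S$ within distance $d_0$, and those blocks lie in $D$. There are at least $|\partial D|/(2d)$ such $x'$. This proves the claim.

*Small contours.* Call $W$ *small* if it fits in a box of side $\ell'/2$, and *large* otherwise. Every unit square contains an even number of edges of $\gamma_W$. Lift a small $W$ to $\mathbb Z^d$. Let $I_W$ be the set of sites reached from infinity by crossing $\gamma_W$ an odd number of times. It lies in the bounding box of $W$, and $\partial I_W=\gamma_W$.

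Since $W$ is connected, $S$ agrees on $W$ with $I_W$ or with its complement. By the claim and $\phi(\mathbb T)=0$, the set $I_W$ is heavy. Each of its sites is within $d|W|$ steps of $W$, so it is rooted at each of them. Thus every site of $I_W$ is exceptional.

*Large contours.* Let $S'$ be the symmetric difference of $S$ and all the sets $I_W$. Then $\partial S'$ is the union of $\gamma_W$ over the large contours. A large contour is connected, contains no edge of any $\partial I_W$, and does not fit inside $I_W$. It is therefore disjoint from every $I_W$, so $S'$ agrees with $S$ on it.

If a large contour exists, $S'$ is heavy and $|\partial S'|\ge c\ell'$. It is also rooted at the origin, because each large contour has more than $\ell'/2$ sites and is within $d\ell'$ steps of the origin. By Lemma 3, whp no such set exists. On that event $S'$ is empty or all of $\mathbb T$, for every $\xi$ simultaneously.

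The non-exceptional blocks then lie on the same side of every level, so they share one value of $\bar v$. An agent with no exceptional block within distance $d_0$ has $\max_{E_i}v$ equal to that value.

*Return to the game.* Apply Theorem 1(b) to
$$\Psi(u)=\min_\xi\sum_i\min\big(|\max_{E_i}u-\xi|,\ \delta\big).$$
This function is Lipschitz in $\|\cdot\|_1$ because the degree is bounded. We have shown that $\mathbb E\Psi(\rho_+v)\le\delta N(Ce^{-c/\eta^2}+o(1))$. On the other hand $\Psi(u)\ge\delta N(1-\Theta(\delta))$. Since $\eta^2\le C\lambda^2/R^d$, the theorem follows. ∎

## VII. Discussion

For the game (1), the network acts in two ways. It moves the boundary of the efficient phase according to Eq. (9), and it decides whether most agents can end up following tied strategies in the inefficient phase. At high resource level the first effect is asymptotically fixed by the degrees, in agreement with the estimate of Lo *et al.* The second depends on dimension, which the degrees do not determine. Theorem 3 gives a counterpart at finite $\alpha$ of the trade-off seen in Ref. [8]: high connectivity equalizes the score rates available to the agents, while making the volatility large.

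Three limits of these results should be noted.

1. We have not treated the sign payoffs and real histories of Refs. [8,9]. Real histories are known to change the unconnected game quantitatively [25].
2. The rate $r_i$ is a virtual score rate. An agent's own gain also includes the losses from switching strategies. We have not computed those losses, nor the exact volatility.
3. On lattices the ties are proved up to an error that vanishes as $N\to\infty$. We have not shown that they are exact at finite $N$, or located their onset for short-range lattices.

## References

[1] W. B. Arthur, Am. Econ. Rev. **84**, 406 (1994).

[2] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[3] R. Savit, R. Manuca, and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[4] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[5] D. Challet, M. Marsili, and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

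[6] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001).

[7] D. Challet, M. Marsili, and G. Ottino, cond-mat/0306445.

[8] S. Gourley, S. C. Choe, P. M. Hui, and N. F. Johnson, cond-mat/0401527.

[9] T. S. Lo, H. Y. Chan, P. M. Hui, and N. F. Johnson, cond-mat/0406391.

[10] M. Anghel, Z. Toroczkai, K. E. Bassler, and G. Korniss, Phys. Rev. Lett. **92**, 058701 (2004); T. S. Lo *et al.*, cond-mat/0409140.

[11] T. Galla, cond-mat/0406158; Y. Zhu and F. Meng, arXiv:2607.01719.

[12] D. Blackwell, Pacific J. Math. **6**, 1 (1956).

[13] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak, and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015).

[14] S. Oymak and J. A. Tropp, Inf. Inference **7**, 337 (2018); arXiv:1511.09433.

[15] L. Miolane and A. Montanari, Ann. Statist. **49**, 2313 (2021); Q. Han and Y. Shen, Ann. Statist. **51**, 1799 (2023).

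[16] S. Fujishige, Math. Oper. Res. **5**, 186 (1980); F. Bach, Found. Trends Mach. Learn. **6**, 145 (2013).

[17] Y. Imry and S.-k. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[18] M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990); M. Aizenman and R. Peled, Commun. Math. Phys. **372**, 865 (2019).

[19] J. Chalker, J. Phys. C **16**, 6615 (1983); D. S. Fisher, J. Fröhlich, and T. Spencer, J. Stat. Phys. **34**, 863 (1984).

[20] J. Z. Imbrie, Commun. Math. Phys. **98**, 145 (1985); J. Bricmont and A. Kupiainen, Commun. Math. Phys. **116**, 539 (1988).

[21] J. Ding and Z. Zhuang, arXiv:2110.04531.

[22] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001).

[23] J. G. Wendel, Math. Scand. **11**, 109 (1962).

[24] R. J. Lipton and R. E. Tarjan, SIAM J. Comput. **9**, 615 (1980).

[25] D. Challet and M. Marsili, Phys. Rev. E **62**, 1862 (2000); K. H. Ho, W. C. Man, F. K. Chow, and H. F. Chau, cond-mat/0411554.
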